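# Weight penalties cannot replace sparsity in teaching recurrent networks regular languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularizer and a few well-chosen examples can force an overparameterized network to execute an algorithm on every input. Such guarantees are natural for penalties that count parameters, whereas practice uses penalties on their magnitudes, such as weight decay. We prove that this substitution can increase the required data superpolynomially. We study linear recurrent networks with input-dependent transitions and give explicit regular languages with $s$ states. On $3s^2$ examples, every minimizer of an $\ell_0$-regularized loss computes the language at all lengths. Under any $\ell_p$ penalty with $0<p\le 2$, **no training set** of total length $s^{o(\log s/\log\log s)}$ suffices, even one designed with full knowledge of the target. Every sufficiently wide minimizer has nearly the squared test error of the zero predictor, or worse. The proof combines a cheap multiscale interpolant with a width-independent inequality between weight penalties and entanglement entropy.

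## 1 Introduction

A network that learns a rule must be right on exponentially many inputs that it has never seen. A wide network can also fit its training set by memorization, so the data alone cannot single out the rule. That choice falls to the inductive bias of training, and most explicitly to the regularizer.

Regular languages are the standard setting in which to make this precise. A learner has *polynomial characteristic samples* if every target has a polynomial-size training set whose presence forces the learner to output it [11, 12]. This is a mild demand, since a teacher who knows the target selects the examples, and classical automaton learners meet it. We ask whether neural networks trained with the usual penalties meet it too.

> For linear recurrent networks they do not. There are regular languages that a sparsity penalty recovers exactly from quadratically many examples, and that no polynomial-size training set can teach under weight decay, the $\ell_1$ penalty, or any other $\ell_p$ penalty with $0<p\le2$.

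A linear recurrent neural network (RNN) reads a word $w\in\{0,1\}^*$ and computes

$$h_0=b,\qquad h_t=A_{w_t}h_{t-1},\qquad f_\theta(w)=c^\top h_{|w|}. \tag{1}$$

This is the linear second-order RNN, which is equivalent to a weighted automaton [17]. It represents every regular language exactly.

Existing evidence points both ways. In matrix factorization, weight decay acts as the nuclear norm, an effective substitute for rank [6]. For shortest paths, a guarantee first proved with an $\ell_0$ penalty [16] has been extended to a differentiable penalty [19]. On the other hand, experiments on formal languages find that $\ell_1$ and $\ell_2$ penalties move recurrent networks away from correct solutions [1, 13]. Abudy et al. [1] argue that magnitude penalties are the wrong bias, because small weights can still carry information. Experiments cannot exclude the possibility that better-chosen examples would repair the problem.

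**Contribution.** We exclude that possibility for the architecture (1). Our lower bound holds for every training set below a quasi-polynomial size, every $p\in(0,2]$, every regularization strength, and every nonnegative loss that vanishes on a perfect fit. It also holds for approximate minimizers. For random examples it becomes stretched-exponential. In contrast, we prove that the $\ell_0$ penalty recovers every zero-reversible language, including the hard ones, from quadratically many examples.

### 1.1 Related work

**Regularization and exact learning.** Nerem et al. [16] show that a sparsity-regularized graph neural network trained on a small set implements the Bellman–Ford algorithm. Our upper bound uses their counting technique: the examples require a certain number of nonzero parameters, and the penalty permits no more. Wittig et al. [19] obtain a smaller training set and a differentiable regularizer for that task. Back de Luca and Fountoulakis [5] show that excluding *all* consistent circuits or transformers can take exponentially many examples. Such bounds do not address regularized learners, which only need to exclude competitors that cost no more than the target.

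**Automata and linear RNNs.** Hankel-matrix methods identify a weighted automaton of minimal dimension from polynomially many values [7, 17]. Angluin [3] learns reversible languages by state merging. Chen, Ma and Li [9] bound the training length needed by the smallest consistent automaton. Cohen-Karlik et al. [10] prove extrapolation for wide linear RNNs with a single symmetric transition matrix and balanced weights. Razin and Cohen [18] separate norm from rank minimization on particular matrix completion problems. To our knowledge, no superpolynomial lower bound over all training sets was known for norm-regularized recurrent networks.

**Techniques.** Levine et al. [14] relate the entanglement of a recurrent network's function to its width and depth. We bound it by the weight penalty instead. That argument is an entropic relative of Morgenstern's determinant bound [15]. Our interpolant uses universal hashing [8].

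## 2 Data Requirements

### 2.1 Model

A network with $N$ hidden units has parameters $\theta=(A_0,A_1,b,c)$, where $A_a\in\mathbb R^{N\times N}$ and $b,c\in\mathbb R^N$. For $0<p\le2$ let

$$\Omega_p(\theta)=\sum_i|\theta_i|^p,$$

summed over all entries. Thus $\Omega_2$ is weight decay. Let $\Omega_0$ count the nonzero entries.

A training set $S$ is a nonempty finite set of words labeled by a target $f$. Its size is $\|S\|=\sum_{w\in S}(1+|w|)$. A loss $\mathcal L_S(\theta)\in[0,\infty]$ is *admissible* if it vanishes whenever $f_\theta=f$ on $S$. Squared loss, absolute loss and the hard interpolation constraint are admissible. The learner minimizes

$$\mathcal L_S(\theta)+\eta\,\Omega_p(\theta),\qquad \eta>0. \tag{2}$$

**Definition 2.1.** Let $n$ be a multiple of $2m$ and let $\kappa:\{0,1\}^2\to\mathbb R$. For a *block* $z\in\{0,1\}^{2m}$ put

$$F(z)=\prod_{i=1}^m\kappa(z_i,z_{2m+1-i}),$$

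and extend $F$ multiplicatively to concatenations of blocks. Set $f(w)=F(w)$ if $n$ divides $|w|$, and $f(w)=0$ otherwise. The *mirror target* has $\kappa(a,a')=\mathbf 1[a=a']$. The *parity target* has $\kappa(a,a')=(-1)^{aa'}$.

The mirror target is the indicator of a regular language in which every block is a palindrome. Both targets are computed by an automaton that stores the position modulo $n$ and a stack. It pushes the first half of each block and pops the second half, with weight $\kappa$ on each pop.

Fix an accuracy $\epsilon\in(0,1)$. With logarithms in base two, we take

$$\delta=\frac{\epsilon}{32},\qquad \alpha=\frac{\delta^2}{8},\qquad k=\Big\lfloor\frac{\delta m}{\log m}\Big\rfloor,\qquad n=2mk^k .$$

The automaton then has $s=3k^k(2^m-1)$ states. Throughout, $m$ exceeds a constant that depends only on $\epsilon$. We measure test error by

$$\mathrm{err}(\theta)=\frac{\sum_{w\in\{0,1\}^n}(f_\theta(w)-f(w))^2}{\sum_{w\in\{0,1\}^n}f(w)^2}.$$

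The zero predictor has error $1$. For the parity target, $\mathrm{err}$ is the ordinary mean squared error on uniform inputs with $\pm1$ labels.

### 2.2 Toy Example

Random examples show the mechanism in its simplest form.

**Theorem 2.2.** *Let $f$ be the parity target, let $S$ consist of $M\le 2^{s^\alpha}$ independent uniform words of length $n$, and let $N\ge nM$. With probability at least $1-2^{-\sqrt n}$, the following holds for all $p\in(0,2]$, all $\eta>0$ and all admissible losses. Every minimizer of (2) has $\mathrm{err}(\theta)>1-\epsilon$.*

*Proof Sketch.* A short prefix identifies each training word. A network can look up the label from this prefix and then carry one number to the end of the word. The lookup table is large, but its weights can be shrunk and the signal amplified during the remaining steps. The resulting penalty is $O(n)$. An accurate network must keep many directions of its state in use throughout the word, and we show that this costs much more. ∎

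A teacher can defeat this particular interpolant by giving many words the same prefix. The main result shows that every other choice of examples fails as well.

### 2.3 Main Result

**Theorem 2.3.**

1. *For the mirror target there is a set $S_0$ of at most $3s^2$ words, each of length less than $2s$, with the following property. If $N\ge s$ and $0<\eta<1/(2s+2)$, every minimizer of*
$$\sum_{w\in S_0}|f_\theta(w)-f(w)|+\eta\,\Omega_0(\theta)$$
*satisfies $f_\theta=f$ on all words.*

2. *For either target, let $S$ be any training set with*
$$\|S\|\le s^{\alpha\log s/\log\log s}.$$
*Let $N\ge s\|S\|$, $p\in(0,2]$ and $\eta>0$, and let the loss be admissible. Every $\theta$ whose objective (2) is at most $s^\alpha$ times the infimum has $\mathrm{err}(\theta)>1-\epsilon$.*

The set $S_0$ has size at most $6s^3$, so it falls under part 2. With the same data, loss and width, the learner is exact at $p=0$ and fails at every $p\in(0,2]$.

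*Proof Sketch.*

1. **Counting nonzero entries.** The examples in $S_0$ force the rank of $A_a$ to be at least the number of $a$-transitions. The automaton has exactly that many nonzero entries. A minimizer therefore has no entries to spare and must reproduce the automaton.

2. **Fitting any training set cheaply.** Split words of length $n$ into $k$ windows. If few training words share one of a word's windows, a table on that window and a short hash identify the word. The table occupies a $1/k$ fraction of the steps, so it can be shrunk cheaply. All remaining words consist of popular windows. There are few of these, so we recurse inside each window. The total penalty is at most $38m^52^{\epsilon m/8}$.

3. **Bounding entropy by the penalty.** At each position, view a network's outputs as a matrix indexed by prefixes and suffixes. We show that $\log\Omega_p$ is essentially at least the average entropy of the normalized squared singular values of these matrices.

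4. **Comparing the costs.** Error at most $1-\epsilon$ forces high average entropy, and hence a penalty of at least $2^{\epsilon m/7}$. The interpolant of step 2 has a much smaller objective. ∎

## 3 Discussion

A magnitude penalty lets a network pay for a wide computation with amplification at other time steps. On the full input space, the target leaves no idle steps for this. On any polynomial-size training set, idle steps exist at some scale. A counting penalty is unaffected by rescaling and so does not allow the exchange. The rescaling becomes more extreme as $p\to0$, which is why small $p$ does not recover the behavior at $p=0$.

The proof of part 2 applies to any penalty that lies between $\Omega_p$ and the quantity $R_p$ defined in Appendix A. This includes the nuclear norm and the row-wise or column-wise group lasso on the transition matrices, with Euclidean norms on $b$ and $c$.

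The results concern the objective and its near-minimizers, so they do not exclude success by an optimizer that stays far from the optimum. They bound the squared error of the output and say nothing about its sign. We do not know whether the quasi-polynomial bound is tight, or whether an analogue holds for nonlinear recurrences.

## A Definitions and notation

Write $A_w=A_{w_{|w|}}\cdots A_{w_1}$, so that $f_\theta(w)=c^\top A_wb$. In addition to the parameters of Section 2.1, put

$$j=\lfloor\delta m\rfloor,\qquad J=2^j,\qquad T=jk+1,\qquad B=3kT.$$

For large $m$ we have

$$2\le k\le m,\quad T\le m^2,\quad B\le2^m,\quad 2^{\delta m/2}\le k^k\le2^{\delta m},\quad 2^m\le s\le2^{2m}. \tag{3}$$

It follows that

$$s^\alpha\le\sqrt n,\qquad s^{\alpha\log s/\log\log s}\le2^{\delta^2m^2/(2\log m)}\le J^k. \tag{4}$$

**Matrices.** Vector norms are Euclidean. For a matrix $W$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, write $\|W\|_{S_p}^p=\sum_i\sigma_i^p$. For $p\le2$, concavity and subadditivity of $x^{p/2}$ give

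$$\|W\|_{S_p}^p=\operatorname{tr}(W^\top W)^{p/2}\le\sum_v\big((W^\top W)_{vv}\big)^{p/2}\le\sum_{u,v}|W_{uv}|^p.$$

Let $\mathbf A=[A_0\ A_1]$, viewed as the map $x\otimes e_a\mapsto A_ax$. Then

$$R_p(\theta):=\max\{\|\mathbf A\|_{S_p}^p,\ \|b\|^p,\ \|c\|^p\}\le\Omega_p(\theta).$$

A *density matrix* $\rho$ is positive semidefinite with trace one. Its entropy $H(\rho)$ is the Shannon entropy of its eigenvalues, in bits. We use three standard inequalities.

**Fact A.1.** *Let $U,V$ be real symmetric matrices, $\rho$ a density matrix, and $p>0$.*

- (a) *Araki's form of the Golden–Thompson inequality* [2, 4]: $\operatorname{tr}e^{p(U+V)}\le\|e^Ue^V\|_{S_p}^p$.
- (b) *The Gibbs variational principle:* $\ln\operatorname{tr}e^{U}\ge H(\rho)\ln2+\operatorname{tr}(\rho U)$.
- (c) *Von Neumann's trace inequality:* $|\operatorname{tr}(X^\top Y)|\le\sum_i\sigma_i(X)\sigma_i(Y)$ *for matrices $X,Y$ of the same shape.*

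**Gadgets.** A *gadget* of length $\ell\ge2$ is a directed graph with levels $0,\dots,\ell$. Level $0$ is a single source and level $\ell$ is a single sink. The edges of layer $t$ go from level $t-1$ to level $t$. Each edge carries a letter and a real weight, and no two edges have the same endpoints and letter.

On $x\in\{0,1\}^\ell$, the gadget computes the sum, over source-to-sink paths that spell $x$, of the product of their weights. Its *cost* is $\sum|\text{weight}|^p$.

Joining gadgets in series multiplies their functions on consecutive windows. Identifying the sources and the sinks of gadgets of equal length adds their functions. Costs and edge counts add under both operations.

**Lemma A.2 (Rescaling).** *If the layers of a gadget have costs $C_1,\dots,C_\ell$, its weights can be rescaled so that it computes the same function at cost $\ell\,(C_1\cdots C_\ell)^{1/\ell}$.*

*Proof.* If some $C_t=0$, the function is zero and we set all weights to zero. Otherwise let $\mu$ be the geometric mean of the $C_t$, and multiply layer $t$ by $(\mu/C_t)^{1/p}$. These factors have product one, and each layer now costs $\mu$. ∎

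**Lemma A.3 (Closing the loop).** *Suppose that a gadget of length $n$ and cost $C$ computes $g$. There is a network with $\Omega_p=C+2$, and with one unit for each node other than the sink, such that*

$$f_\theta(x^{(1)}\cdots x^{(r)})=g(x^{(1)})\cdots g(x^{(r)})$$

*for all $r\ge0$ and $x^{(i)}\in\{0,1\}^n$. It outputs zero on lengths not divisible by $n$.*

*Proof.* Identify the sink with the source. Let $A_a$ be the weighted adjacency matrix of the edges labeled $a$, and let $b=c$ be the indicator of the source. A path from the source is at the source exactly at the times divisible by $n$. ∎

Adding units with zero weights changes neither the function nor the penalty.

## B Warm-up: Random examples are memorized cheaply

**Lemma B.1.** *Under the assumptions of Theorem 2.2, the following holds with probability at least $1-2^{-\sqrt n}$. For every $p\in(0,2]$, some network with at most $nM$ units fits $S$ and has $\Omega_p\le32n+2$.*

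*Proof.* By (4), $M\le2^{\sqrt n}$. Let $\ell=\lceil3\sqrt n\rceil\le4\sqrt n\le n$. The prefixes of length $\ell$ are distinct, except with probability at most $M^22^{-\ell}\le2^{-\sqrt n}$.

Use the tree of these prefixes as the first $\ell$ layers of a gadget. Give the edge that completes the prefix of $w$ the weight $f(w)$, and merge all leaves into one node. Each later level has one node, entered on both letters. All other weights are $1$.

The gadget agrees with $f$ on $S$. By Lemma A.2, its cost can be made at most

$$n\,(M^\ell2^{n-\ell})^{1/n}\le2n\cdot2^{4}=32n.$$

Each level has at most $M$ nodes, so Lemma A.3 completes the proof. ∎

Theorem 2.2 is deduced from this lemma in Section D.5.

## C Sparsity-regularized networks recover the automaton

Consider a partial deterministic automaton in which every state lies on an accepting path. It is *zero-reversible* if it has one accepting state and each letter acts injectively wherever it is defined [3].

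For each state $q$, let $u_q$ be a shortest word leading from the initial state to $q$. Let $v_q$ be a shortest word leading from $q$ to the accepting state. Define

$$S_0=\{u_qv_{q'},\ u_q0v_{q'},\ u_q1v_{q'}:\ q,q'\text{ states}\}.$$

For an automaton with $s$ states, this set has at most $3s^2$ words, each of length less than $2s$.

**Theorem C.1.** *Let $f$ be the indicator of the language of a zero-reversible automaton with $s$ states. If $N\ge s$ and $0<\eta<1/(2s+2)$, the objective in Theorem 2.3(1) attains its minimum. Every minimizer satisfies $f_\theta=f$.*

*Proof.* By injectivity, $q'$ is the only state from which $v_{q'}$ is accepted. Hence $f(u_qv_{q'})=\mathbf 1[q=q']$, and $f(u_qav_{q'})=1$ exactly when $a$ takes $q$ to $q'$. Let $r_a\le s$ be the number of $a$-transitions. The matrix $(f(u_qav_{q'}))_{q',q}$ is a partial permutation matrix with $r_a$ ones.

**Counting nonzero entries.** The automaton itself is a network with objective $\eta(r_0+r_1+2)<1$. Let $\theta$ have objective at most this value. Its total absolute error is then less than $1$.

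The matrix $(f_\theta(u_qav_{q'}))_{q',q}$ therefore differs from the partial permutation matrix by less than $1$ in operator norm, so its rank is at least $r_a$. Since it factors through $A_a$, we get $\operatorname{rank}A_a\ge r_a$. Also $b$ and $c$ are nonzero, because $S_0$ contains a word with label $1$.

Thus $\Omega_0(\theta)\ge r_0+r_1+2$. It follows that the automaton is a minimizer, that $\theta$ has zero error, and that all these counts are equalities. The vectors $b$ and $c$ each have one nonzero entry. The matrix $A_a$ has rank $r_a$ and exactly $r_a$ nonzero entries, so no two of them share a row or a column.

**Identifying the states.** Put $x_q=A_{u_q}b$ and $y_q=A_{v_q}^\top c$. Each of these vectors has at most one nonzero coordinate, and $y_{q'}^\top x_q=\mathbf 1[q=q']$. Hence $x_q$ and $y_q$ are supported on a common coordinate $i(q)$, and $q\mapsto i(q)$ is injective.

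Suppose that $a$ takes $q$ to $q'$. Then $y_{q'}^\top A_ax_q=1$, and $A_ax_q$ has at most one nonzero coordinate. Therefore $A_ax_q=x_{q'}$. These transitions account for all $r_a$ nonzero entries of $A_a$, so $A_ax_q=0$ whenever $a$ is undefined at $q$.

Finally, $b=x_q$ for the initial state and $c=y_q$ for the accepting state. Induction on the length of the input gives $f_\theta=f$. ∎

The stack automaton for the mirror target is zero-reversible, because pushing a given letter and popping a given letter are both injective. This proves Theorem 2.3(1).

## D Weight penalties prefer memorization

We first build a cheap interpolant for an arbitrary training set. We then prove that every accurate network is expensive. Fix $p\in(0,2]$ throughout.

### D.1 Patching light words

Let $\ell\ge2$ be a multiple of $k$, let $Z\subseteq\{0,1\}^\ell$, and let $I$ be an interval of $\ell/k$ positions. Write $w_I$ for the restriction of $w$ to $I$. A word $w\in Z$ is *light for $I$* if at most $J$ words of $Z$, including $w$, agree with $w$ on $I$.

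**Lemma D.1.** *Suppose that $|Z|\le J^k$. Let $Z'\subseteq Z$ consist of words that are light for $I$, and let $y:Z'\to[-Y,Y]$ with $Y\ge1$. There is a gadget of length $\ell$ whose function $h$ satisfies*

$$h=y\ \text{ on }Z',\qquad h=0\ \text{ on }Z\setminus Z',\qquad |h|\le TY\ \text{ on }\{0,1\}^\ell .$$

*It has at most $8J^2T\ell|Z|$ edges and cost at most $8J^3T\ell\,Y^{p/\ell}$.*

*Proof.* If $Z'$ is empty, use the gadget with no edges.

**Choosing hash functions.** Say that a linear map $\Lambda:\mathbb F_2^\ell\to\mathbb F_2^{j+1}$ *isolates* $w\in Z'$ if $\Lambda w\ne\Lambda w'$ for all other $w'\in Z$ with $w'_I=w_I$. A uniformly random map fails to isolate $w$ with probability less than $J/2^{j+1}=1/2$.

Since $|Z'|<2^T$, a union bound gives maps $\Lambda_1,\dots,\Lambda_T$ such that each $w\in Z'$ is isolated by some $\Lambda_{\tau(w)}$. Define

$$h(x)=\sum_{w\in Z'}y(w)\,\mathbf 1[x_I=w_I]\,\mathbf 1[\Lambda_{\tau(w)}x=\Lambda_{\tau(w)}w].$$

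For $x\in Z$, only the term $w=x$ can contribute. For arbitrary $x$, isolation allows at most one contributing word for each value of $\tau$. This gives the three stated properties of $h$.

**Building the gadget.** Group the terms by the pair $(\tau,z)=(\tau(w),\Lambda_{\tau(w)}w)$. There are at most $2JT$ groups. Within a group, the strings $w_I$ are distinct.

For each group, build a deterministic gadget as follows. A node at level $t$ records the partial hash $\Lambda_\tau(x_1\cdots x_t0\cdots0)$. Inside $I$ it also records the part of $x_I$ read so far, which must be a prefix of some $w_I$ in the group. An edge that completes $w_I$ has weight $y(w)$ and discards this second record. All other weights are $1$. In the last layer, keep only the edges that make the hash equal to $z$, and direct them to the sink.

This gadget computes the sum of the terms in its group. It has at most $4J$ edges in each layer outside $I$ and at most $2J|Z|$ edges in each layer inside $I$.

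Add the gadgets of all groups. Each layer now has at most $8J^2T$ edges outside $I$ and at most $8J^2T|Z|$ edges inside $I$. Only one layer has weights other than $1$. The product of the layer costs is therefore at most

$$(8J^2T)^\ell\,|Z|^{\ell/k}\,Y^p .$$

Since $|Z|^{1/k}\le J$, Lemma A.2 gives the stated cost. ∎

### D.2 Fitting an arbitrary training set

Let $\ell_i=2mk^i$, so that $\ell_k=n$. The next lemma uses only that $F$ is multiplicative over blocks and that $|F|\le1$.

**Lemma D.2.** *Let $0\le i\le k$, and let $Z\subseteq\{0,1\}^{\ell_i}$ satisfy $|Z|\le J^i$. There is a gadget of length $\ell_i$, with function $g$, such that:*

- *$g=F$ on $Z$, and $|g|\le B^{k^i-1}$ on all inputs;*
- *its cost is at most $\ell_i(1+16ikTJ^3)$;*
- *it has at most $\ell_i(1+8ikTJ^2)|Z|$ edges.*

*Proof.* We use induction on $i$. If $Z$ is empty, take the gadget with no edges. If $i=0$ and $Z=\{z\}$, take a path that spells $z$, with one weight $F(z)$ and all other weights $1$.

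Now let $i\ge1$, and split the positions into consecutive windows $I_1,\dots,I_k$ of length $\ell_{i-1}$. Let $Z_\nu$ be the set of strings that occur in window $I_\nu$ in more than $J$ words of $Z$. Then

$$|Z_\nu|\le|Z|/J\le J^{i-1}.$$

Apply the induction hypothesis to each $Z_\nu$, and join the $k$ gadgets in series. The resulting function $g^*$ satisfies $|g^*|\le B^{k^i-k}$. Each window is a union of blocks, so $g^*(w)=F(w)$ for every $w\in Z$ that is light for no window.

Assign each remaining word of $Z$ to one window for which it is light. For each $\nu$, apply Lemma D.1 to the words assigned to $I_\nu$, with

$$y=F-g^*,\qquad Y=2B^{k^i-k}.$$

Call the resulting function $h_\nu$. It vanishes on all other words of $Z$, so $g=g^*+\sum_\nu h_\nu$ equals $F$ on $Z$. On all inputs,

$$|g|\le(1+2kT)B^{k^i-k}\le B^{k^i-k+1}\le B^{k^i-1}.$$

By (3), $Y\le B^{k^i}\le2^{\ell_i/2}$, and hence $Y^{p/\ell_i}\le2$. The cost is at most

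$$k\ell_{i-1}\big(1+16(i-1)kTJ^3\big)+k\cdot16J^3T\ell_i=\ell_i(1+16ikTJ^3).$$

The edge count follows in the same way, using $|Z_\nu|\le|Z|$. ∎

**Corollary D.3.** *If $\|S\|\le J^k$, some network with at most $s\|S\|$ units agrees with $f$ on $S$ and satisfies*

$$\Omega_p(\theta)\le38m^5\,2^{\epsilon m/8}.$$

*Proof.* Cut each word of $S$ whose length is divisible by $n$ into pieces of length $n$. Let $Z$ be the set of pieces, so that $|Z|\le\|S\|$. Apply Lemma D.2 with $i=k$, followed by Lemma A.3. The network agrees with $f$ on these words. Both vanish on every other word of $S$.

By (3),

$$\Omega_p\le2+n(1+16k^2TJ^3)\le19nk^2TJ^3\le38m^52^{4\delta m}.$$

After deleting unreachable nodes, the number of units is at most one more than the number of edges. That is at most

$$1+n(1+8k^2TJ^2)\|S\|\le20m^52^{3\delta m}\|S\|\le s\|S\|. \qquad ∎$$

### D.3 Weight penalties bound entropy

Let $g:\{0,1\}^n\to\mathbb R$ be nonzero, with $\|g\|^2=\sum_wg(w)^2$. For $0\le t\le n$ define

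$$G_t(u,v)=\frac{g(uv)}{\|g\|}\quad(|u|=t,\ |v|=n-t),\qquad \rho_t=G_tG_t^\top,\qquad H_t(g)=H(\rho_t).$$

The number $H_t(g)$ is the entanglement entropy of $g$ at position $t$. We begin with an inequality for a single step. For a singular positive semidefinite matrix, $\ln$ is taken on its range.

**Lemma D.4.** *Let $K$ be an injective linear map on a Euclidean space $E$, and let $X=WK$. Let $\rho$ be a density matrix on $E$ whose range lies in $(\ker X)^\perp$. Then*

$$\ln\|W\|_{S_p}^p\ge H(\rho)\ln2+\frac p2\operatorname{tr}\big[\rho\,(\ln X^\top X-\ln K^\top K)\big].$$

*Proof.* The map $O=K(K^\top K)^{-1/2}$ is an isometry, so $\|W\|_{S_p}^p\ge\|WO\|_{S_p}^p$. The matrix $WO=X(K^\top K)^{-1/2}$ has the same nonzero singular values as $(X^\top X)^{1/2}(K^\top K)^{-1/2}$.

For $\xi>0$, put $U=\frac12\ln(X^\top X+\xi I)$ and $V=-\frac12\ln K^\top K$. Fact A.1(a) and (b) give

$$\ln\|e^Ue^V\|_{S_p}^p\ge H(\rho)\ln2+p\operatorname{tr}[\rho(U+V)].$$

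Let $\xi\to0$. The left side tends to $\ln\|WO\|_{S_p}^p$. The right side tends to the claimed expression, because $\rho$ vanishes on $\ker X$. ∎

**Theorem D.5.** *Let $\theta$ be a network of any width, and suppose that the restriction $g$ of $f_\theta$ to $\{0,1\}^n$ is nonzero. Then*

$$R_p(\theta)^{\,n+2}\ \ge\ \|g\|^p\;2^{\sum_{t=1}^nH_t(g)}.$$

*Proof.*

**Removing unobserved directions.** Let $P_t$ be the orthogonal projection onto the span of $\{A_v^\top c:|v|=n-t\}$. The matrix $A_a^\top$ maps the range of $P_{t+1}$ into the range of $P_t$. Hence $P_{t+1}A_a=P_{t+1}A_aP_t$.

Define $X_t:\mathbb R^{\{0,1\}^t}\to\mathbb R^N$ by $X_te_u=P_tA_ub$. Identifying $e_{ua}$ with $e_u\otimes e_a$, we obtain

$$X_{t+1}=P_{t+1}\mathbf A\,(X_t\otimes I_2). \tag{5}$$

We have $X_tz=0$ exactly when $\sum_uz_u\,g(uv)=0$ for all $v$ of length $n-t$. Therefore $E_t:=(\ker X_t)^\perp$ is the range of $\rho_t$. By (5), $E_{t+1}\subseteq E_t\otimes\mathbb R^2$.

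**A telescoping potential.** Put

$$\lambda_t=\tfrac12\operatorname{tr}\big[\rho_t\ln X_t^\top X_t\big].$$

Apply Lemma D.4 with $E=E_t\otimes\mathbb R^2$, $K=(X_t\otimes I_2)|_E$, $W=P_{t+1}\mathbf A$ and $\rho=\rho_{t+1}$. By (5), $WK$ is the restriction of $X_{t+1}$ to $E$.

The definition of $\rho_t$ gives $\sum_a\rho_{t+1}(ua,u'a)=\rho_t(u,u')$. Since $\ln K^\top K=(\ln X_t^\top X_t)\otimes I_2$ on $E$, it follows that

$$\tfrac12\operatorname{tr}[\rho_{t+1}\ln K^\top K]=\lambda_t.$$

A projection does not increase singular values, so the lemma yields

$$\ln R_p(\theta)\ge H_{t+1}(g)\ln2+p(\lambda_{t+1}-\lambda_t). \tag{6}$$

**The endpoints.** At $t=0$ we have $\lambda_0=\ln\|P_0b\|\le\ln\|b\|$. At $t=n$ we have $X_n=cg^\top/\|c\|^2$ and $\rho_n=gg^\top/\|g\|^2$, so $\lambda_n=\ln(\|g\|/\|c\|)$. Summing (6) over $0\le t<n$ gives

$$R_p(\theta)^n\,\|b\|^p\|c\|^p\ge\|g\|^p\,2^{\sum_{t=1}^nH_t(g)}.$$

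Both $\|b\|^p$ and $\|c\|^p$ are at most $R_p(\theta)$. ∎

### D.4 Accurate networks are expensive

**Lemma D.6.** *For either target, $\mathrm{err}(\theta)\le1-\epsilon$ implies $R_p(\theta)\ge2^{\epsilon m/7}$.*

*Proof.* Regard $f$ and $g=f_\theta$ as vectors indexed by $\{0,1\}^n$. For both targets $\|f\|\ge2^{n/4}$, so

$$\|g\|\ge(1-\sqrt{1-\epsilon})\|f\|\ge\tfrac\epsilon2\,2^{n/4}\ge1.$$

Let $\gamma=|\langle f,g\rangle|/(\|f\|\|g\|)$. Since $\|f-g\|^2\ge(1-\gamma^2)\|f\|^2$, we have $\gamma^2\ge\epsilon$.

**The spectrum of the target.** Let $d_t$ be the stack depth after $t$ letters. This is the number of matched pairs of positions that cross position $t$. The depths in one block sum to $m^2$, so $\sum_{t=1}^nd_t=nm/2$.

Up to permutations of rows and columns, the matrix $(f(uv))_{|u|=t}$ is a Kronecker product of $d_t$ copies of $\kappa$ and a nonzero rank-one matrix. For both targets, $\kappa\kappa^\top$ is a positive multiple of $I_2$. After normalization, this matrix therefore has exactly $2^{d_t}$ nonzero singular values, each equal to $2^{-d_t/2}$.

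**From correlation to entropy.** Fix $t$, write $d=d_t$, and let $\sigma_i$ be the singular values of $G_t$. Their squares sum to one, so $\sigma_i^2\le1/i$. Hence $H_t(g)\ge\sum_i\sigma_i^2\log i$. Fact A.1(c) and the Cauchy–Schwarz inequality give

$$\gamma^2\le2^{-d}\Big(\sum_{i\le2^d}\sigma_i\Big)^2\le2^{-d}\,(1+H_t(g))\sum_{i\le2^d}\frac1{1+\log i}.$$

Grouping the indices dyadically,

$$\sum_{i\le2^d}\frac1{1+\log i}\le1+\sum_{r=1}^d\frac{2^{r-1}}r\le\frac{3\cdot2^d}{d+1}.$$

The last inequality is immediate for $d=0,1$. It follows for larger $d$ by induction, because $4/(d+1)\le6/(d+2)$ when $d\ge1$. We conclude that

$$H_t(g)\ge\epsilon d_t/3-1.$$

Theorem D.5 and $\|g\|\ge1$ now give

$$\log R_p(\theta)\ge\frac n{n+2}\Big(\frac{\epsilon m}6-1\Big)\ge\frac{\epsilon m}7$$

for large $m$. ∎

### D.5 Minimizers are inaccurate

*Proof of Theorem 2.3(2).* By (4), $\|S\|\le J^k$. The network of Corollary D.3 fits within $N$ units and has zero loss. The infimum of (2) is therefore at most $38\eta\,m^52^{\epsilon m/8}$.

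Suppose that the objective of $\theta$ is at most $s^\alpha$ times the infimum. The loss is nonnegative and $s^\alpha\le2^{2\alpha m}$, so

$$R_p(\theta)\le\Omega_p(\theta)\le38m^5\,2^{(\epsilon/8+2\alpha)m}<2^{\epsilon m/7}.$$

The last step holds for large $m$ because $2\alpha<\epsilon/56$. Lemma D.6 gives $\mathrm{err}(\theta)>1-\epsilon$. ∎

*Proof of Theorem 2.2.* On the event of Lemma B.1, comparison with the interpolant shows that every minimizer has

$$R_p(\theta)\le\Omega_p(\theta)\le32n+2\le66m\,2^{\delta m}<2^{\epsilon m/7}.$$

Lemma D.6 again gives $\mathrm{err}(\theta)>1-\epsilon$. ∎

## E Table of notation

| Symbol | Definition |
|---|---|
| $\theta$, $N$ | Parameters $(A_0,A_1,b,c)$ and number of hidden units |
| $\Omega_p$, $R_p$ | Entrywise penalty and its spectral lower bound |
| $F$, $f$ | Product over blocks, and the target |
| $m$, $n$, $s$ | Maximum stack depth, test length, and number of automaton states |
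| $\epsilon$, $\delta$, $\alpha$ | Accuracy, $\epsilon/32$, and $\delta^2/8$ |
| $k$ | Number of windows per scale, and number of scales |
| $J$, $T$, $B$ | Lightness threshold, number of hash functions, and $3kT$ |
| $H_t(g)$ | Entanglement entropy of $g$ at position $t$ |
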